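# Near-Optimal Online Learning with Temporal Feedback Graphs Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In networked systems, a decision is often made with access to only part of the earlier feedback. A temporal feedback graph records which rounds each round can observe. For transitive graphs, a polynomial-time learner is known to attain the minimax regret up to a constant factor. We prove that this cannot be extended to general graphs, even with two experts. For every $\epsilon>0$, it is NP-hard to distinguish graphs on $T$ rounds with minimax regret at least $10^{-4}T$ from graphs with minimax regret at most $\epsilon T$. Moreover, unless NP = RP, no polynomial-time learner achieves regret $10^{-4}T$ on all graphs of the second kind. Hence neither the optimal regret nor an optimal strategy can be efficiently approximated within any constant factor. The proofs do not assume the Unique Games Conjecture.

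## I. Introduction

Sensor networks, recommendation services and advertising platforms make a stream of decisions on many machines. Feedback may be delayed, processed in batches, or delivered only to nearby machines, so each decision uses its own subset of the history. The designer usually knows this pattern in advance. The designer would like to know whether it permits learning and, if so, which algorithm to run.

Prediction with expert advice gives a simple formulation. In each round $t=1,\dots,T$, the learner selects one of $K$ experts using only the gains from a prescribed set $S_t$ of earlier rounds. It competes with the best expert over all rounds. The list $(S_1,\dots,S_T)$ is called a *temporal feedback graph*. Special cases include delayed feedback [1] and cooperative learning on a network [2] with a given activation schedule.

Gatmiry and Schneider [3] introduced the general model. Their algorithm divides the feedback among *orders*, which are sequences of rounds in which each round observes all the earlier ones. Its regret is bounded through a convex program that can have exponentially many variables. A graph is *transitive* if each round observes everything observed by the rounds it observes. For such graphs and fixed $K$, they proved that the algorithm is efficiently implementable and optimal up to a constant factor. They left general graphs open. Recently, [4] showed that the direction of the feedback can determine learnability, and that the convex program can exceed the minimax regret by an unbounded factor. This rules out one formula and its analysis. It remained possible that another tractable formula, and a matching efficient learner, would cover all graphs.

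**Contributions:** We rule out both possibilities for every fixed $K\ge2$.

- We prove that the minimax regret is NP-hard to approximate within any constant factor. The gap separates linear regret from an arbitrarily small fraction of the horizon.
- We prove that, unless NP = RP, no efficient learner is within a constant factor of optimal on all graphs. This does not follow from the first result, because a learner can be optimal without knowing its own regret.
- We deduce that, unless NP = coNP, no family of regret upper bounds with short, efficiently checkable witnesses is tight up to a constant factor.

The reduction follows the influence-decoding method of [5]. It compares distributions with equal pairwise marginals, as in [6], [7]. Its starting point is the theorem of Bhangale and Khot [8], which builds on the 2-to-2 Games Theorem [9]. The last step adapts the selection arguments of Selman [10] and Ko [11]. Hidden-state adversaries and layered graphs also appear in [4]. The new ingredients are a neighborhood distribution that imitates an order in all pairwise statistics but can mislead every learner, and a product construction that prevents a round from exploiting the identities of the rounds it observes.

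Section II collects definitions and cited tools. Section III constructs the graphs, Section IV proves the two theorems, and Section V concludes.

*Notations:* We write $[n]=\{1,\dots,n\}$ and use $\langle\cdot,\cdot\rangle$ for the Euclidean inner product. For a distribution $\mu$ and a function $h$, $\mu(h)$ is the mean of $h$ under $\mu$. A *sign* is an element of $\{\pm1\}$. The indices $i,j$ refer to layers, $l$ to labels, and $k,\kappa\in\{0,1\}$ to games.

## II. Preliminaries

A temporal feedback graph is a list $\mathcal S=(S_1,\dots,S_T)$ with $S_t\subseteq[t-1]$. An adversary fixes gain vectors $\mathbf g_t\in[-1,1]^K$ in advance. Using losses in $[0,1]$ instead would halve all regrets. A *strategy* $\mathbf p$ assigns to each round a probability vector $\mathbf p_t$ that is a function of $(\mathbf g_s)_{s\in S_t}$. With $w_t=1/T$, its regret per round and the minimax value are

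$$\mathrm{reg}(\mathbf p,\mathcal S)=\sup_{\mathbf g}\max_{c\in[K]}\sum_t w_t\big(g_t(c)-\langle\mathbf p_t,\mathbf g_t\rangle\big),\qquad r_K(\mathcal S)=\inf_{\mathbf p}\mathrm{reg}(\mathbf p,\mathcal S).\tag{1}$$

An *efficient learner* is a randomized polynomial-time algorithm that receives $\mathcal S$, $t$ and $(\mathbf g_s)_{s\in S_t}$ and returns an expert. Different rounds may share random bits, so polynomial-time preprocessing is allowed. The law of the returned expert defines a strategy. We only run learners on gains in $\{\pm1\}^K$.

A *weighted* graph has arbitrary positive rational weights $w_t$ in (1), summing to one. Weights can be removed at small cost.

**Lemma 1.** *Fix a rational $\beta>0$. From a weighted graph $\mathcal W$ one can construct in polynomial time an unweighted graph $\mathcal S$ with $r_K(\mathcal S)\le r_K(\mathcal W)+\beta$. Every strategy on $\mathcal S$ induces, by copying gains and averaging actions, a strategy on $\mathcal W$ whose regret is larger by at most $\beta$.*

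*Proof:* See Appendix A. ∎

For a horizon $m$, let $\mathrm{Hedge}(\mathbf s_1,\dots,\mathbf s_{j-1})$ be the probability vector proportional to $\exp(\eta\sum_{i<j}s_i(c))$, where $\eta=\sqrt{2\ln K/m}$. For all $\mathbf s_1,\dots,\mathbf s_m\in[-1,1]^K$ and $c\in[K]$, it satisfies [12, Theorem 2.2]

$$\sum_{j=1}^m\langle\mathrm{Hedge}(\mathbf s_1,\dots,\mathbf s_{j-1}),\mathbf s_j\rangle\ge\sum_{j=1}^m s_j(c)-\sqrt{2m\ln K}.\tag{2}$$

A *unique game* $\Phi$ consists of a bipartite multigraph $(A,B,E)$, regular on $A$, and a permutation $\pi_e$ of $[L]$ for each edge. A labeling $\Lambda:A\cup B\to[L]$ satisfies $e=(a,b)$ if $\Lambda(a)=\pi_e(\Lambda(b))$. Let $\mathrm{val}(\Phi)$ be the largest fraction of edges that a labeling satisfies. We call $U\subseteq A$ a *good set* if $|U|\ge|A|/3$ and some labeling satisfies every edge incident to $U$.

**Fact 1** (Bhangale and Khot [8]). *For every $\delta>0$ there are an integer $L$ and a polynomial-time reduction from SAT to unique games with label set $[L]$, with the following guarantees. If the formula is satisfiable, some labeling satisfies all edges incident to a set of at least $(1/2-\delta)|A|$ vertices of $A$. Otherwise, $\mathrm{val}(\Phi)\le\delta$.*

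Finally, let $\Omega=\{\pm1\}^8$, whose elements we call *letters*. For a finite set $I$, give $\Omega^I$ the uniform measure. The operator $\mathsf N_\rho$ averages a function over independent flips of each bit with probability $(1-\rho)/2$. The operator $\mathsf E_l$ averages over the $l$-th letter. Define

$$\mathrm{Inf}^\rho_l(G)=\|\mathsf N_\rho(G-\mathsf E_lG)\|_2^2 .$$

This quantity is convex in $G$. For $G:\Omega^I\to[0,1]$ it is at most one, and the Fourier expansion gives

$$\sum_l\mathrm{Inf}^\rho_l(G)\le\sum_J|J|\rho^{2|J|}\widehat G(J)^2\le\frac1{1-\rho^2}.\tag{3}$$

We also use hypercontractivity [13, Chapters 9 and 10]: $\|\mathsf N_\rho G\|_q\le\|G\|_2$ for every real function $G$ and $q=1+\rho^{-2}$.

## III. Methods

The rounds will form $m$ layers. A round in layer $j$ observes several *stars*, each of which has one leaf in every earlier layer. We first define the stars of one game, and then build a graph from two games.

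### A. The Proposed Star (Single Game)

Fix distinct letters $\omega_1,\omega_2$ and define two functions on $\Omega$:

| | $\omega_1$ | $\omega_2$ | other 254 letters |
|---|---|---|---|
| $\psi$ | $1$ | $7$ | $-4/127$ |
| $h$ | $1$ | $-1/3$ | $0$ |

The function $\psi$ has mean zero. Hence, for $-1/7<\theta<17$,

$$\mu_\theta(u)=\frac{1+\theta\psi(u)}{256}$$

is a distribution with full support. Direct calculation gives

$$\mu_0(h)=\frac1{384},\qquad \mu_1(h)=-\frac1{384}.\tag{4}$$

Let $v$ be a uniform letter and put $V=\frac{256}{255}(1-\mathbb E\psi(v)^2)$. Since $\mathbb E\psi(v)^2=(50+32/127)/256$, the number $V$ is rational and lies in $(0,1)$. Let $\xi$ be independent of $v$, with values in $\{-1/10,\,10V\}$ and mean zero. Its variance is $V$. Set

$$\theta=\psi(v)+\xi\cdot\mathbb 1\{v\ne\omega_1\}.$$

Then $-1/7<\theta<17$, and

$$\mathbb E[\theta\mid v]=\psi(v),\qquad\mathbb E\theta=0,\qquad\mathbb E\theta^2=1,\qquad\theta=1\text{ if }v=\omega_1.\tag{5}$$

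Given $(v,\theta)$, draw $u_1,u_2,\dots$ independently from $\mu_\theta$. Let $\nu_j$ be the law of $(u_1,\dots,u_{j-1},v)$, and let $\nu_j^*$ be the law of $(u_1,\dots,u_j)$.

Both laws have full support and uniform one-letter marginals. By (5), any two entries have joint density $1+\psi(u)\psi(u')$ relative to the uniform measure under either law. Functions with small influences therefore cannot distinguish the two laws. The next lemma is an invariance principle in the style of [6].

**Lemma 2.** *For every $m$ and $\zeta>0$ there are $\rho,\tau\in(0,1)$ with the following property. Let $j\le m$, let $I$ be finite, and let $G_1,\dots,G_j:\Omega^I\to[0,1]$ satisfy $\mathrm{Inf}_l^\rho(G_i)\le\tau$ for all $i,l$. Then*

$$\Big|\mathbb E_{\nu_j^{\otimes I}}\prod_{i\le j}G_i(\mathbf u_i)-\mathbb E_{(\nu_j^*)^{\otimes I}}\prod_{i\le j}G_i(\mathbf u_i)\Big|\le\zeta .$$

*Proof:* See Appendix B. ∎

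For a game $\Phi$, let $\mathcal X=A\times\Omega^{[L]}$. A *$\Phi$-star* with $j-1$ leaves at $x=(a,z)\in\mathcal X$ is sampled as follows.

1. Draw a uniform edge $e=(a,b)$ at $a$. We call $b$ the *hub*.
2. Independently for each $l\in[L]$, draw $\theta_l$ from the law of $\theta$ given $v=z(\pi_e(l))$.
3. Independently for each $i<j$, draw a uniform edge $e_i=(a_i,b)$ at $b$ and a word $z_i$ with independent letters $z_i(\pi_{e_i}(l))\sim\mu_{\theta_l}$. The $i$-th leaf is $(a_i,z_i)$.

**Remark 1.** The laws $\nu_1^*,\dots,\nu_m^*$ describe prefixes of a single sequence, on which Hedge has small regret. The laws $\nu_j$ imitate these prefixes only in their pairwise statistics. Under $\nu_j$ and the gain function $h$, the letter $\omega_1$ has gain $1$ and the overall mean is positive, but its leaves have negative mean. A good labeling lets the adversary exploit this discrepancy.

### B. The Proposed Graph (Two Games)

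Let $\Phi_0,\Phi_1$ be games with the same bipartite graph and label set. Fix positive integers $m,N,D$ and put $\mathcal Y=\mathcal X^2$.

A *$k$-star* at $y=(x^0,x^1)\in\mathcal Y$ has leaves in $\mathcal Y$. Their $k$-components form a $\Phi_k$-star at $x^k$. Their other components are independent and uniform in $\mathcal X$.

A *column* of layer $j\in[m]$ consists of a uniform $y\in\mathcal Y$, together with $N$ $0$-stars and $N$ $1$-stars at $y$. The stars have $j-1$ leaves each and are independent given $y$. Their leaves $y_{k,n,i}$ are indexed by *slots* $(k,n,i)\in\{0,1\}\times[N]\times[j-1]$.

The weighted graph $\mathcal W(\Phi_0,\Phi_1)$ is defined as follows.

- A round of layer $j$ is a possible outcome of drawing $D$ independent columns of that layer. Its weight is its probability divided by $m$. Rounds are ordered by layer.
- Reading across its columns, a round has its own *address* $\mathbf y\in\mathcal Y^D$, and an address $\mathbf y_{k,n,i}\in\mathcal Y^D$ in each slot.
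- The *cell* $(j,\mathbf y)$ is the set of rounds of layer $j$ whose own address is $\mathbf y$.
- A round observes exactly the rounds in the cells $(i,\mathbf y_{k,n,i})$ named by its slots.

Each layer has at most $|\mathcal Y|^{D(1+2Nm)}$ rounds. For constant $m,N,D,L$, the graph and its weights are computable in polynomial time.

Given the gains, a *sample* from a cell is obtained in two steps. First choose a round of the cell in proportion to its weight. Then round its gain vector randomly to $\{\pm1\}^K$, preserving the mean. This yields one strategy for each game.

**Algorithm 1: Star Hedge for game $k$ (at a round of layer $j$)**

1. **Input:** The gains in the observed cells.
2. For each $n\in[N]$, compute $\mathbb E\,\mathrm{Hedge}(\mathbf s_1,\dots,\mathbf s_{j-1})$, where the $\mathbf s_i$ are independent samples from the cells $(i,\mathbf y_{k,n,i})$.
3. **Output:** The average of these $N$ probability vectors.

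## IV. Theoretical Analysis

The two main results are stated next, and they are proved in Sections IV-A and IV-B.

**Theorem 1.** *For every $K\ge2$ and $\epsilon>0$, there is a polynomial-time map from Boolean formulas $\phi$ to temporal feedback graphs $\mathcal S$ such that*

$$\phi\text{ satisfiable}\ \Rightarrow\ r_K(\mathcal S)\ge10^{-4},\qquad\quad\phi\text{ unsatisfiable}\ \Rightarrow\ r_K(\mathcal S)\le\epsilon .$$

*In particular, the minimax regret is NP-hard to approximate within any constant factor.*

**Theorem 2.** *Fix $K\ge2$ and $\epsilon>0$. If an efficient learner has regret per round at most $10^{-4}$ on every graph with $r_K(\mathcal S)\le\epsilon$, then $\mathrm{NP}=\mathrm{RP}$. In particular, the same conclusion holds if an efficient learner is within a constant factor of the minimax regret on all graphs.*

**Remark 2.** Suppose that, for some constant $C$, every graph had a polynomial-size, efficiently checkable certificate of an upper bound on $r_K(\mathcal S)$ no larger than $Cr_K(\mathcal S)$. Theorem 1 with $\epsilon<10^{-4}/C$ would give short certificates of unsatisfiability. Hence NP would equal coNP.

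In both proofs, we fix a rational $0<\beta\le\min\{\epsilon/5,10^{-5}\}$ and set

$$m=\lceil2\ln K/\beta^2\rceil,\qquad N=\lceil K/\beta^2\rceil,\qquad D=\lceil16^{mN}/\beta^2\rceil.\tag{6}$$

### A. Proof of Theorem 1

One game of small value is enough for learning.

**Lemma 3.** *There is $\delta\in(0,1/6]$, depending only on $K$ and $\beta$, such that if $\mathrm{val}(\Phi_k)\le\delta$, then Algorithm 1 for game $k$ has regret at most $4\beta$ on $\mathcal W(\Phi_0,\Phi_1)$.*

*Proof:* See Appendix C. ∎

For the lower bound, we summarize an arbitrary strategy by a vector of constant length. Put $\boldsymbol\chi=(1,-1,\dots,-1)\in\mathbb R^K$. Let $t$ be a round of layer $j$, and let $\mathbf o$ assign a sign to each slot. For each observed cell, take the sign $o$ in the first slot that names it, and give all its rounds the gain $o\boldsymbol\chi$. Let $f_t(\mathbf o)=2p_t(1)-1$ on this input, and define

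$$F(j,\mathbf o)=\tfrac12\,\mathbb E_t\big[f_t(\mathbf o)-f_t(-\mathbf o)\big],\tag{7}$$

where $t$ is drawn from layer $j$ in proportion to its weight. Then $F\in[-1,1]^{\mathcal O}$, where the set $\mathcal O$ of pairs $(j,\mathbf o)$ depends only on $m$ and $N$.

For a nonempty $U\subseteq A$, let $\gamma=|U|/|A|$, and let $\gamma_b$ be the fraction of edges at $b$ that meet $U$. Define a distribution $\lambda_U$ on $\mathcal O$ as follows.

1. Draw $j\in[m]$ and $a^0,a^1\in U$ uniformly and independently.
2. Independently for each $(k,n)$, draw a uniform edge $(a^k,b_{k,n})$ at $a^k$.
3. Draw independent signs $o_{k,n,i}$, for $i<j$, with means $(-1)^{k+1}\gamma\gamma_{b_{k,n}}/384$.

**Lemma 4.** *If $U$ is a good set for $\Phi_\kappa$, then every strategy on $\mathcal W=\mathcal W(\Phi_0,\Phi_1)$ satisfies*

$$\mathrm{reg}(\mathbf p,\mathcal W)\ge\frac{\gamma^2}{256}\Big(\frac13-(-1)^\kappa\langle\lambda_U,F\rangle\Big)-\beta .$$

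*Proof:* See Appendix D. ∎

Given $\phi$, apply Fact 1 with the $\delta$ of Lemma 3 to obtain $\Phi$. This choice is valid because $\delta$ does not depend on $L$. Let $\mathcal S$ be obtained from $\mathcal W(\Phi,\Phi)$ by Lemma 1.

*(a) The unsatisfiable case:* Lemmas 1 and 3 give $r_K(\mathcal S)\le5\beta\le\epsilon$.

*(b) The satisfiable case:* One set $U$, with $\gamma\ge1/3$, is good for both games. Take any strategy on $\mathcal S$, and let $F$ summarize the strategy it induces on $\mathcal W$. Choose $\kappa$ so that $(-1)^\kappa\langle\lambda_U,F\rangle\le0$. By Lemmas 1 and 4, the regret on $\mathcal S$ is at least $1/6912-2\beta>10^{-4}$. ∎

### B. Proof of Theorem 2

Assume that the stated learner exists. We use it to compare formulas, and then use the comparisons to solve SAT.

*(a) Comparing two formulas:* Let $\Phi,\Phi'$ be the games of formulas $\phi,\phi'$, with graphs $(A,B,E)$ and $(A',B',E')$. On the product graph $(A\times A',B\times B',E\times E')$, let $\Phi_0$ use the permutations of $\Phi$, and let $\Phi_1$ use those of $\Phi'$.

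Conditioning on the edge in the unused factor shows that $\mathrm{val}(\Phi_0)\le\mathrm{val}(\Phi)$ and $\mathrm{val}(\Phi_1)\le\mathrm{val}(\Phi')$. If $U$ is good for $\Phi$, then $U\times A'$ is good for $\Phi_0$, and $\lambda_{U\times A'}=\lambda_U$. The analogous statement holds for $\Phi'$. Thus every satisfiable formula $\phi$ has a distribution $\lambda_\phi$ on $\mathcal O$ that does not depend on its partner.

Apply Lemma 1 to $\mathcal W(\Phi_0,\Phi_1)$, and let $F$ summarize the strategy induced by the learner. For each pair, do this in one fixed order and set $F_{\phi,\phi'}=F$ and $F_{\phi',\phi}=-F$.

Suppose that exactly one of the formulas is satisfiable, and let $\kappa$ be its position. Lemmas 1 and 3, applied with the other game, give $r_K(\mathcal S)\le\epsilon$. The induced strategy therefore has regret at most $10^{-4}+\beta$. Lemma 4 yields

$$(-1)^\kappa\langle\lambda_U,F\rangle\ge\tfrac13-2304\,(10^{-4}+2\beta)>\tfrac1{20}.$$

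In either order, we obtain

$$\phi\text{ satisfiable and }\phi'\text{ unsatisfiable}\ \Longrightarrow\ \langle\lambda_\phi,F_{\phi,\phi'}\rangle>\tfrac1{20}.\tag{8}$$

Each entry of $F$ is a weighted average of polynomially many expected actions on explicit inputs. By repeated calls to the learner and Hoeffding's inequality, we can compute in polynomial time an estimate $\widehat F$ with $\|\widehat F-F\|_\infty\le1/100$, except with exponentially small probability. We set $\widehat F_{\phi',\phi}=-\widehat F_{\phi,\phi'}$.

*(b) Solving SAT:* The distribution $\lambda_\phi$ is unknown, but it has constant dimension. Fix a finite set $\mathcal C$ of rational distributions on $\mathcal O$ that approximates every distribution within $1/100$ in $\ell_1$.

Every tournament on $n$ vertices has a *dominating set* of size at most $1+\log_2n$, meaning that each vertex outside the set is beaten by a vertex inside it. To find one, repeatedly select a vertex that beats at least half of the remaining others, and delete it together with the vertices it beats.

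**Algorithm 2: Deciding satisfiability**

1. **Initialization:** The list contains only the input formula.
2. **Iteration:** While variables remain:
   - Replace each member by its two restrictions on the next variable.
   - Compute $\widehat F$ for every pair of members.
   - For each $\lambda\in\mathcal C$, form the tournament in which $\phi$ beats $\phi'$ if $\langle\lambda,\widehat F_{\phi,\phi'}\rangle>0$, breaking ties arbitrarily.
   - Keep only the union of the dominating sets of these tournaments.
3. **Output:** Accept if a remaining member evaluates to true.

Choose a constant $n_0$ with $|\mathcal C|(1+\log_2(2n_0))\le n_0$. By induction, the list has at most $n_0$ members after each iteration. The running time is therefore polynomial, and all estimates are accurate with probability at least $2/3$.

Assume that they are accurate. Let $\phi$ be a satisfiable member before pruning, and take $\lambda\in\mathcal C$ within $1/100$ of $\lambda_\phi$. By (8), every unsatisfiable member $\phi'$ satisfies

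$$\langle\lambda,\widehat F_{\phi,\phi'}\rangle>\tfrac1{20}-\tfrac2{100}>0 .$$

The dominating set for $\lambda$ contains either $\phi$ or a member that beats $\phi$. In both cases it contains a satisfiable formula. Hence satisfiable inputs are accepted with probability at least $2/3$. Unsatisfiable inputs are never accepted, so $\mathrm{SAT}\in\mathrm{RP}$.

For a learner within a factor $C$ of the minimax regret, take $\epsilon=10^{-4}/C$. ∎

## V. Concluding Remarks

We showed that the efficient constant-factor theory of transitive feedback graphs has no extension to general graphs, under standard complexity assumptions. The obstruction applies to computing the optimal regret, to certifying it from above, and to attaining it. It is present with two experts, an oblivious adversary, and an acyclic graph known in advance.

Our results concern constant factors. It remains open whether approximation within $T^c$ is hard for some $c>0$. It would also be useful to identify tractable classes of graphs beyond the transitive ones.

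## Appendix A: Proof of Lemma 1

Let $\mathcal W$ have $n$ rounds and put $M=\lceil4n/\beta\rceil$. Replace round $t$ by $n_t=\lceil Mw_t\rceil$ twins, each observing all twins of the rounds in $S_t$. Then $T=\sum_tn_t$ lies in $[M,M+n]$, and

$$\sum_t|n_t/T-w_t|\le 2(T-M)/T\le\beta/2 .$$

Changing the weights from $w_t$ to $n_t/T$ thus changes the regret of any strategy by at most $\beta$.

Given a strategy on $\mathcal W$, let each twin apply it to the average gains of the observed groups of twins. Its regret on $\mathcal S$ is the regret on these averages with weights $n_t/T$. Conversely, given a strategy on $\mathcal S$, copy the gain of each round to its twins and average their actions. With weights $n_t/T$, the regret does not increase. ∎

## Appendix B: Proof of Lemma 2

View $\nu_j$ and $\nu_j^*$ as functions of $8j$ bits. Divide each Fourier coefficient of degree $s$ by $\rho^{2s}$, obtaining $\tilde\nu_j$ and $\tilde\nu_j^*$. By full support, we can choose $\rho\in[1/\sqrt2,1)$ so that these are probability distributions for all $j\le m$. They still have uniform one-letter marginals and equal two-letter marginals, since these are determined by the coefficients supported on at most two letters.

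Flipping each bit with probability $(1-\rho^2)/2$ recovers the original laws. It therefore suffices to compare the means of $\prod_i\mathsf N_{\rho^2}G_i(\mathbf u_i)$ under $\tilde\nu_j^{\otimes I}$ and $(\tilde\nu_j^*)^{\otimes I}$.

Replace one coordinate $l\in I$ at a time. Under every intermediate law, each $\mathbf u_i$ is uniform. Write

$$\mathsf N_{\rho^2}G_i=M_i+Z_i,\qquad M_i=\mathsf E_l\mathsf N_{\rho^2}G_i ,$$

so that $|M_i|,|Z_i|\le1$. Expand the product into $2^j$ terms.

Conditional on the other coordinates, a term with at most two factors $Z_i$ depends on at most two letters of coordinate $l$. Its mean is unchanged by the replacement. By the AM–GM inequality, every other term has absolute mean at most $\sum_i\mathbb E|Z_i|^3$.

Let $q=1+\rho^{-2}\in(2,3]$. Since $Z_i=\mathsf N_\rho\mathsf N_\rho(G_i-\mathsf E_lG_i)$, hypercontractivity gives

$$\mathbb E|Z_i|^3\le\mathbb E|Z_i|^q\le\mathrm{Inf}_l^\rho(G_i)^{q/2}\le\tau^{q/2-1}\,\mathrm{Inf}_l^\rho(G_i).$$

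By (3), the total change over all coordinates is at most $2^{m+1}m\,\tau^{q/2-1}/(1-\rho^2)$. This is at most $\zeta$ for small enough $\tau$. ∎

## Appendix C: Proof of Lemma 3

Fix the gains. Take $\rho,\tau$ from Lemma 2 with $\zeta=\beta2^{-Km}$, and put

$$Q=\frac{2m2^K}{\tau(1-\rho^2)},\qquad\delta=\min\Big\{\frac16,\ \frac{\beta\tau}{4QD}\Big\}.$$

*Step 1: averaging over stars.* Draw a round $t$ from layer $j$ by weight. Given its address $\mathbf y$, the action $\mathbf p_t$ is an average of $N$ independent, identically distributed probability vectors. Call their mean $\bar{\mathbf p}_j(\mathbf y)$. The coordinate variances of a random probability vector sum to at most one, so the Cauchy–Schwarz inequality gives

$$\mathbb E\|\mathbf p_t-\bar{\mathbf p}_j(\mathbf y)\|_1\le\sqrt{K/N}\le\beta .$$

Consequently,

$$\mathbb E\langle\mathbf p_t,\mathbf g_t\rangle\ge\Gamma_j-\beta,\qquad\Gamma_j:=\mathbb E\langle\mathrm{Hedge}(\mathbf s_1,\dots,\mathbf s_{j-1}),\mathbf s_j\rangle.\tag{9}$$

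Here $\mathbf s_j$ is a sample from the cell $(j,\mathbf y)$, and $\mathbf s_1,\dots,\mathbf s_{j-1}$ are samples from the cells obtained by drawing one $k$-star in each column. The samples are independent given the cells.

*Step 2: the product game.* Let $\Psi$ be the game on $(A^D,B^D,E^D)$ with label set $I=[D]\times[L]$ and permutations $\pi_{\mathbf e}(d,l)=(d,\pi_{e_d}(l))$, taken from $\Phi_k$. Fix a labeling and an index $d$. Conditional on the other $D-1$ edges, the second entries of the labels form a labeling of $\Phi_k$. Hence at most a $\delta$ fraction of the edges are satisfied by labels with first entry $d$. It follows that $\mathrm{val}(\Psi)\le D\delta$.

The $k$-components of an address form a pair $(\mathbf a,\mathbf z)\in A^D\times\Omega^I$. For $\mathbf s\in\{\pm1\}^K$, let $G^{\mathbf s}_{i,\mathbf a}(\mathbf z)$ be the probability of sampling $\mathbf s$ from a cell of layer $i$ with these $k$-components and uniform other components. For $\mathbf b\in B^D$, define

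$$G^{\mathbf s}_{i,\mathbf b}(\mathbf u)=\mathbb E_{\mathbf e=(\mathbf a,\mathbf b)}\,G^{\mathbf s}_{i,\mathbf a}(\mathbf u\circ\pi_{\mathbf e}^{-1}),$$

where $\mathbf e$ is a uniform edge at $\mathbf b$.

By regularity on $A$, the first edge of a star at a uniform point is a uniform edge. So, given the hubs $\mathbf b$, all $j$ edges in the experiment of (9) are independent and uniform at $\mathbf b$. Indexed by the labels of $\mathbf b$, the $j$ words have law $\nu_j^{\otimes I}$, independently of the edges. Therefore

$$\Gamma_j=\mathbb E_{\mathbf b}\sum_{\mathbf s_1,\dots,\mathbf s_j}\langle\mathrm{Hedge}(\mathbf s_1,\dots,\mathbf s_{j-1}),\mathbf s_j\rangle\;\mathbb E_{\nu_j^{\otimes I}}\prod_{i\le j}G^{\mathbf s_i}_{i,\mathbf b}(\mathbf u_i).\tag{10}$$

*Step 3: influential hubs are rare.* Call $\mathbf b$ *marked* if $\mathrm{Inf}_l^\rho(G^{\mathbf s}_{i,\mathbf b})>\tau$ for some $i,\mathbf s,l$, and give it one such label $l$. For each $\mathbf a$, list the labels that have influence at least $\tau/2$ on some $G^{\mathbf s}_{i,\mathbf a}$. By (3), the list has at most $Q$ entries. Give $\mathbf a$ a uniform label from its list, and assign all remaining labels arbitrarily.

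Influences are convex and at most one. So, for a marked $\mathbf b$, at least a $\tau/2$ fraction of its edges $\mathbf e=(\mathbf a,\mathbf b)$ have $\pi_{\mathbf e}(l)$ in the list of $\mathbf a$. Thus

$$\Pr[\mathbf b\text{ is marked}]\cdot\frac{\tau}{2Q}\le\mathrm{val}(\Psi)\le D\delta ,$$

and $\mathbf b$ is marked with probability at most $\beta/2$.

*Step 4: comparison with one run of Hedge.* Define $\Gamma_j^*$ by (10) with $\nu_j^*$ in place of $\nu_j$. For an unmarked $\mathbf b$, Lemma 2 shows that each of the at most $2^{Km}$ terms changes by at most $\zeta$. For a marked $\mathbf b$, both sums lie in $[-1,1]$. Hence $|\Gamma_j-\Gamma_j^*|\le2\beta$.

Now draw $\mathbf b$, draw $(\mathbf u_1,\dots,\mathbf u_m)$ from $(\nu_m^*)^{\otimes I}$, and independently draw each $\mathbf s_i$ with probabilities $G^{\mathbf s}_{i,\mathbf b}(\mathbf u_i)$. Since $\nu_j^*$ is the marginal of $\nu_m^*$ on its first $j$ letters, $\Gamma_j^*$ is the expected gain of Hedge at step $j$ of this sequence. Each $\mathbf u_j$ is uniform, so $\mathbb E\mathbf s_j$ is the weighted average gain vector of layer $j$. By (2) and (6), every expert $c$ satisfies

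$$\frac1m\sum_j\Gamma_j^*\ge\sum_tw_tg_t(c)-\beta .$$

Together with (9), this bounds the regret by $4\beta$. ∎

## Appendix D: Proof of Lemma 4

Let $\Lambda$ satisfy all edges of $\Phi_\kappa$ incident to $U$. For $y=((a^0,z^0),(a^1,z^1))$, define

$$H(y)=\mathbb 1\{a^0,a^1\in U\}\;h\big(z^\kappa(\Lambda(a^\kappa))\big).$$

For uniform $y$, the values $1$ and $-1/3$ each have probability $\gamma^2/256$, and $H(y)=0$ otherwise.

*Step 1: the adversary.* Draw a uniform sign $\sigma$ and a uniform index $d\in[D]$. Give each cell $(j,\mathbf y)$ an independent sign with mean $\sigma H(y_d)$, where $y_d$ is the $d$-th entry of $\mathbf y$. Every round in the cell receives this sign times $\boldsymbol\chi$ as its gain vector.

Compare with expert 1 if $\sigma=1$, and with expert 2 otherwise. The expected weighted gain of this comparator is

$$\mathbb EH=\frac23\cdot\frac{\gamma^2}{256}.\tag{11}$$

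*Step 2: reduction to the summary $F$.* For a column $C$ of layer $j$, with root $y$ and leaves $y_{k,n,i}$, put

$$W_{\mathbf o}(C)=\mathbb E_\sigma\Big[\sigma H(y)\prod_{k,n,i}\frac{1+\sigma\,o_{k,n,i}H(y_{k,n,i})}2\Big]\in[-1,1].$$

The expected gain of a round $t=(C_1,\dots,C_D)$ equals

$$\sum_{\mathbf o}f_t(\mathbf o)\cdot\frac1D\sum_{d=1}^DW_{\mathbf o}(C_d).$$

Indeed, given $(\sigma,d)$, the sign of its own cell is independent of the observed signs. Repeated cells cause no difficulty, because $f_t$ ignores every slot after the first that names a given cell.

When $t$ is drawn by weight from layer $j$, its columns are independent and identically distributed. The inner average thus differs from $\mathbb EW_{\mathbf o}$ by at most $1/\sqrt D$ in expected absolute value. There are at most $4^{mN}$ vectors $\mathbf o$, and $4^{mN}/\sqrt D\le\beta$. The mean gain of layer $j$ is therefore at most

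$$\sum_{\mathbf o}\mathbb E_t[f_t(\mathbf o)]\;\mathbb EW_{\mathbf o}+\beta=\mathbb E\big[H(y)F(j,\mathbf o')\big]+\beta.\tag{12}$$

On the right, we draw a single column and then independent signs $o'_{k,n,i}$ with means $H(y_{k,n,i})$.

*Step 3: the observations when $H(y)=1$.* Condition on $H(y)=1$. Then $a^0,a^1$ are independent and uniform in $U$, and $z^\kappa(\Lambda(a^\kappa))=\omega_1$.

Consider a $\kappa$-star with hub $b$. The edge from $a^\kappa$ to $b$ is satisfied, so $\theta_{\Lambda(b)}=1$ by (5). The $\kappa$-component $(a_i,z_i)$ of a leaf has $a_i\in U$ with probability $\gamma_b$. In that case its edge is also satisfied, and $z_i(\Lambda(a_i))$ has law $\mu_1$. The vertex of its other component lies in $U$ with probability $\gamma$. By (4), the signs of this star are independent given $b$, with mean $-\gamma\gamma_b/384$.

Consider next a $(1-\kappa)$-star with hub $b$. The $\kappa$-component of each leaf is uniform, and the vertex of its other component lies in $U$ with probability $\gamma_b$. The signs of this star are independent given $b$, with mean $+\gamma\gamma_b/384$.

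Different stars are independent given $y$. Hence, for uniform $j$, the pair $(j,(-1)^\kappa\mathbf o')$ has law $\lambda_U$. Since $F$ is odd in $\mathbf o$,

$$\mathbb E[F(j,\mathbf o')\mid H(y)=1]=(-1)^\kappa\langle\lambda_U,F\rangle .$$

On the event $H(y)=-1/3$, we use only $|F|\le1$. Averaging (12) over the layers bounds the expected weighted gain of the strategy by

$$\frac{\gamma^2}{256}\Big((-1)^\kappa\langle\lambda_U,F\rangle+\frac13\Big)+\beta .$$

Subtracting this from (11) gives the claimed bound in expectation, and hence for some fixed sequence of gains. ∎
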